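# Convexity of the value function for nonconvex variational problems beyond decomposability: a criterion and a classification of first-order constant-coefficient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a nonconvex integral functional on a bounded open subset of $\mathbb R^N$, under pointwise constraints and finitely many integral constraints, over a translate of a closed subspace $E$ of $L^p$, $1\le p<\infty$. The value function is known to be convex when $E$ is the whole space. We prove that it is convex for all measurable data if and only if every nonzero element of $E$ is the sum of two disjointly supported nonzero elements of $E$. We then determine all homogeneous first-order constant-coefficient systems whose solutions vanishing outside the domain have this property. Either one direction of differentiation is inactive, or the system describes the gradient of one scalar function together with free components. In these cases local minima are global, and strong duality holds under a relative interior condition. Scalar multiple integrals are covered without growth or continuity assumptions in the gradient.

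**Key words.** Nonconvex variational problems, value function, Lyapunov theorem, differential constraints, strong duality, local minima.

## 1 Introduction and statement of the problem

Let $\Omega\subseteq\mathbb R^N$ be nonempty, bounded and open, let $1\le p<\infty$, and let $E$ be a closed linear subspace of $L^p\doteq L^p(\Omega,\mathbb R^n)$. For $a\in\mathbb R^m$, problem $(P(a))$ and its optimal value are given by

$$\psi(a)\doteq\inf\{f(z):z\in K(a)\},\qquad K(a)\doteq\{z\in C_0:\ g(z)\in -W+a\},\tag{1.1}$$

where $\inf\emptyset=+\infty$ and

$$f(z)\doteq\int_\Omega f_0(x,z(x))\,dx,\qquad g(z)\doteq\int_\Omega g_0(x,z(x))\,dx,$$

$$C_0\doteq\{z\in z_*+E:\ z(x)\in Z(x)\text{ a.e.},\ \ f_0(\cdot,z)\text{ and }g_0(\cdot,z)\text{ are integrable}\}.$$

By *data* we mean any choice of $m$ and of

- a function $z_*\in L^p$, a set-valued mapping $Z:\Omega\rightrightarrows\mathbb R^n$ and a nonempty convex set $W\subseteq\mathbb R^m$;
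- functions $f_0:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $g_0:\Omega\times\mathbb R^n\to\mathbb R^m$, measurable for the product of the Lebesgue and Borel $\sigma$-algebras.

For $\Omega=\,]0,1[$ and $E=L^1$, Flores-Bazán, Jourani and Mastroeni [7, Theorem 3.2] proved, under some additional assumptions on the data, that $\psi$ is convex. Their result applies to integrals of $\dot u$, because every integrable function of one variable is a derivative. In several variables a gradient, a flux or a closed form must satisfy a differential equation. This leads to the spaces

$$E_{\mathcal A}\doteq\{v\in L^p:\ \mathcal A\tilde v=0\text{ in }\mathcal D'(\mathbb R^N)\},\qquad \mathcal A=\sum_{j=1}^N A_j\partial_j,\tag{1.2}$$

where the $A_j$ are real $l\times n$ matrices and $\tilde v$ is the extension of $v$ by zero.

The proof in [7] rests on decomposability in the sense of Olech [14]: two admissible functions may be glued along an arbitrary measurable set. The later extensions known to us keep this property, exactly or up to density. They allow Banach-space-valued constraints on saturated measure spaces [17], or risk measures in place of integrals [12]. Lyapunov theorems with infinitely many linear conditions were obtained in [13] under a thinness assumption, and in [3] for integrals along finitely many families of parallel lines.

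Differential constraints generally destroy decomposability. The convexity results we know in that setting concern relaxed functionals [6, Chapter X], Young measures [8] and concentrations [1]. These describe limits of sequences, whereas $\psi$ is defined by constraints that must hold exactly.

Our aim is to find how far the convexity theorem of [7] extends. We show that $\psi$ is convex for all data exactly when $E$ has no atoms, in the sense of Definition 2.1 (Theorems 3.2 and 4.3). Our main result, Theorem 6.1, decides this condition for every operator (1.2) by an algebraic test on its symbol, with no constant rank assumption. The theorem of [7] is the case $N=1$, $\mathcal A=0$. Convexity for all data holds for gradients of scalar functions in every dimension. For divergence-free fields it holds if and only if $N\le2$.

Section 2 collects the tools. Section 3 proves the convexity of $\psi$ when $E$ has no atoms. Section 4 treats duality, local minima and the converse statement. Section 5 deals with scalar multiple integrals, allowing obstacles and a convex lower-order term. Section 6 contains the classification, followed by examples.

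## 2 Notation and preliminary results

We write $|D|$ for the Lebesgue measure of $D$ and $\chi_D$ for its characteristic function. The relative interior is denoted by $\operatorname{ri}$, the normal cone of convex analysis by $N_W$, and the lower semicontinuous envelope of $\psi$ by $\bar\psi$. Epigraphs are subsets of $\mathbb R\times\mathbb R^m$. We set $F\doteq(f,g)$.

**Definition 2.1.** A nonzero $v\in E$ is an *atom* of $E$ if $\chi_Dv\in E$, with $D$ measurable, implies $\chi_Dv=0$ or $\chi_Dv=v$. The space $E$ is *atomless* if it has no atom.

We use Lyapunov's theorem in the following form (see [14]).

**Theorem 2.2.** *Let $\nu$ be an $\mathbb R^k$-valued Borel measure on an interval $I\subseteq\mathbb R$ which vanishes on points. For each $\theta\in[0,1]$ there is a Borel set $B\subseteq I$ with $\nu(B)=\theta\nu(I)$.*

For $w\in W^{1,1}_{\rm loc}$ and $c\in\mathbb R$ one has ([9, Lemmas 7.6 and 7.7])

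$$\nabla(w-c)^+=\chi_{\{w>c\}}\nabla w,\qquad \nabla w=0\ \text{ a.e. on }\{w=c\}.\tag{2.1}$$

For a Borel set $B\subseteq\mathbb R$ put $h_B(s)\doteq\int_0^s\chi_B$. If $w\in W^{1,p}_0(\Omega)$, then

$$h_B(w)\in W_0^{1,p}(\Omega),\qquad \nabla h_B(w)=\chi_{\{w\in B\}}\nabla w.\tag{2.2}$$

For half-lines this is the usual truncation rule. By dominated convergence the sets $B$ satisfying (2.2) form a Dynkin system, so (2.2) holds for all Borel sets.

The symbol of $\mathcal A$ is $\mathbb A(\xi)\doteq\sum_j\xi_jA_j$. Let $\rho$ be its maximal rank, and let $\Xi\subseteq\mathbb R^N$ be the dense open set on which this rank is attained. Set

$$V\doteq\operatorname{span}\bigcup_{\xi\in\Xi}\ker\mathbb A(\xi),\qquad V_0\doteq\bigcap_{j=1}^N\ker A_j\subseteq V.$$

Taking Fourier transforms shows that every element of $E_{\mathcal A}$ has its values in $V$. Components in $V_0$ are unconstrained.

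The construction in the next lemma is essentially that of Raiţă [15].

**Lemma 2.3.** *There is a homogeneous polynomial matrix $\mathbb B(\xi)$ such that $\mathbb A\mathbb B\equiv0$ and $\operatorname{im}\mathbb B(\xi)=\ker\mathbb A(\xi)$ for $\xi\in\Xi$. In particular, the kernels $\ker\mathbb A(\xi)$ span $V$ when $\xi$ runs over any dense subset of $\Xi$.*

*Proof.* Write $\det(tI-\mathbb A(\xi)^{\top}\mathbb A(\xi))=t^{n-\rho}q(t,\xi)$ and set $\mathbb B(\xi)\doteq q(\mathbb A(\xi)^\top\mathbb A(\xi),\xi)$. This matrix is homogeneous of degree $2\rho$. For $\xi\in\Xi$, diagonalization shows that it equals $q(0,\xi)\ne0$ times the orthogonal projection onto $\ker\mathbb A(\xi)$. The rest follows by continuity. □

We also need a classical fact from linear algebra.

**Lemma 2.4.** *In a vector space of linear maps of rank at most one, either all ranges lie in one line or all maps vanish on one hyperplane.*

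*Proof.* Suppose that the space contains nonzero maps $b\otimes\ell$ and $b'\otimes\ell'$ with $b,b'$ independent. Their sum has rank at most one, so the forms $\ell,\ell'$ are proportional. For any other nonzero member $b''\otimes\ell''$, the vector $b''$ is independent of $b$ or of $b'$. Hence $\ell''$ is proportional to $\ell$ too. □

## 3 The convexity of the value function on atomless subspaces

In an atomless space one cannot glue along arbitrary sets. One can, however, glue along unions of level sets of a function adapted to the two elements involved. We obtain this function by the maximal chain argument familiar from scalar nonatomic measures.

**Lemma 3.1.** *Let $E$ be atomless, $0\ne v\in E$ and $S\doteq\{v\neq0\}$. There is a measurable $w:\Omega\to\mathbb R$ such that*

(a) $|S\cap\{w=s\}|=0$ *for every* $s\in\mathbb R$;

(b) $\chi_{\{w\in B\}}v\in E$ *for every Borel set* $B\subseteq\mathbb R$.

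*Proof.* Let $\mathcal S$ be the family of measurable sets $D\subseteq S$, modulo null sets, with $\chi_Dv\in E$. Since $E$ is a closed subspace and $p<\infty$, this family is stable under disjoint unions, differences of nested sets and limits of monotone sequences. By Zorn's lemma it contains a maximal chain $\mathcal C$, and $\emptyset,S\in\mathcal C$.

The set $I\doteq\{|D|:D\in\mathcal C\}$ is closed. Indeed, the limit of a monotone sequence in $\mathcal C$ belongs to $\mathcal S$ and is comparable with every member of $\mathcal C$, so it belongs to $\mathcal C$.

If $I\neq[0,|S|]$, there are consecutive members $D\subsetneq D'$ of $\mathcal C$. The nonzero element $\chi_{D'\setminus D}v$ of $E$ is not an atom. Thus some $D''\in\mathcal S$ lies strictly between $\emptyset$ and $D'\setminus D$. Adding $D\cup D''$ to $\mathcal C$ contradicts maximality. Hence $\mathcal C=\{D_s:0\le s\le|S|\}$ with $|D_s|=s$.

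Choose representatives and define

$$w(x)\doteq\inf\big(\{s\in\mathbb Q\cap[0,|S|]:x\in D_s\}\cup\{|S|\}\big).$$

Then $S\cap\{w\le s\}=D_s$ up to a null set for $0\le s\le|S|$, which gives (a). The Borel sets satisfying (b) form a Dynkin system containing all half-lines $]-\infty,s]$, which gives (b). □

**Theorem 3.2.** *Let $E$ be atomless. For all data the following hold.*

(a) *Given $z_0,z_1\in C_0$ and $\theta\in[0,1]$, there is $z_\theta\in C_0$ with $z_\theta(x)\in\{z_0(x),z_1(x)\}$ a.e. and*

$$F(z_\theta)=(1-\theta)F(z_0)+\theta F(z_1),\qquad \|z_\theta-z_0\|_p^p=\theta\|z_1-z_0\|_p^p.\tag{3.1}$$

(b) *The sets $F(C_0)$ and $\mathcal E\doteq F(C_0)+(\mathbb R_+\times W)$ are convex, $\mathcal E\subseteq\operatorname{epi}\psi\subseteq\overline{\mathcal E}$, and $\psi$ is convex.*

(c) *One has $\operatorname{dom}\psi=g(C_0)+W$, and $\psi=\bar\psi$ on $\operatorname{ri}(\operatorname{dom}\psi)$.*

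*Proof.* (a): We may suppose that $v\doteq z_1-z_0\ne0$. Let $w$ be given by Lemma 3.1. For Borel sets $B\subseteq\mathbb R$ put

$$\nu(B)\doteq\int_{\{w\in B\}}\Big(f_0(x,z_1)-f_0(x,z_0),\ g_0(x,z_1)-g_0(x,z_0),\ |z_1-z_0|^p\Big)\,dx.\tag{3.2}$$

The integrand is integrable and vanishes a.e. outside $\{v\ne0\}$. By Lemma 3.1(a), $\nu$ vanishes on points. Theorem 2.2 provides $B$ with $\nu(B)=\theta\nu(\mathbb R)$.

Set $z_\theta\doteq z_0+\chi_{\{w\in B\}}v$. It lies in $z_*+E$ by Lemma 3.1(b). At each point it agrees with $z_0$ or $z_1$, so it belongs to $C_0$. The equality $\nu(B)=\theta\nu(\mathbb R)$ is (3.1).

(b): The two sets are convex by (a) and the convexity of $W$. By definition, $\psi(a)=\inf\{r:(r,a)\in\mathcal E\}$. This gives the inclusions and the convexity of $\psi$.

(c): The formula for the domain is immediate. The last assertion holds for every convex function on $\mathbb R^m$ [16, Theorems 7.2 and 7.4]. □

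## 4 Strong duality, local minima and the converse statement

As in [7], convexity of the value function yields multipliers.

**Corollary 4.1.** *Let $E$ be atomless, $\psi(0)\in\mathbb R$ and $0\in\operatorname{ri}(g(C_0)+W)$. There is $\lambda\in\mathbb R^m$ such that*

$$\psi(0)=\inf_{z\in C_0}\big[f(z)+\langle\lambda,g(z)\rangle\big]+\inf_{\omega\in W}\langle\lambda,\omega\rangle.\tag{4.1}$$

*For this $\lambda$, a function $\bar z\in K(0)$ solves $(P(0))$ if and only if it minimizes $f+\langle\lambda,g\rangle$ on $C_0$ and $-\lambda\in N_W(-g(\bar z))$.*

*Proof.* The convex function $\psi$ is finite at the point $0\in\operatorname{ri}(\operatorname{dom}\psi)$. It is therefore proper and has a subgradient $-\lambda$ there [16, Theorems 7.2 and 23.4]. Thus $\psi(0)=\inf_a[\psi(a)+\langle\lambda,a\rangle]$, and substituting $a=g(z)+\omega$ gives (4.1).

For $\bar z\in K(0)$ write $f(\bar z)=[f(\bar z)+\langle\lambda,g(\bar z)\rangle]+\langle\lambda,-g(\bar z)\rangle$. This equals $\psi(0)$ exactly when the two infima in (4.1) are attained at $\bar z$ and at $-g(\bar z)$. □

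For decomposable sets, the next property goes back to Giner [10]. With integral constraints it appears in [7, Theorem 5.1] under the condition $0\in\operatorname{int}(g(C_0)+W)$. No such condition is needed here.

**Corollary 4.2.** *If $E$ is atomless, every local minimum of $(P(a))$ for the $L^p$ norm is global.*

*Proof.* Let $z_0,z_1\in K(a)$ with $f(z_1)<f(z_0)$. For $0<\theta<1$, the function $z_\theta$ in (3.1) belongs to $K(a)$ and satisfies $f(z_\theta)<f(z_0)$. Moreover $z_\theta\to z_0$ as $\theta\to0$. So $z_0$ is not a local minimum. □

The assumption on $E$ cannot be weakened in any of these results.

**Theorem 4.3.** *For a closed subspace $E$ of $L^p$, the following are equivalent:*

(a) *$E$ is atomless;*

(b) *$\psi$ is convex for all data;*

(c) *for all data with $\psi(0)\in\mathbb R$ and $0\in\operatorname{ri}(g(C_0)+W)$, some $\lambda$ satisfies (4.1);*

(d) *for all data and all $a$, every local minimum of $(P(a))$ for the $L^p$ norm is global.*

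*Proof.* We have shown that (a) implies the other assertions. Suppose that $v$ is an atom. Put $\sigma\doteq v/(|v|\,\|v\|_1)$ where $v\ne0$, and $\sigma\doteq0$ elsewhere. Take $m=1$, $W=\mathbb R_+$, $z_*=0$ and

$$Z(x)=\{0,v(x)\},\qquad f_0(x,\zeta)=-\langle\sigma(x),\zeta\rangle,\qquad g_0(x,\zeta)=\langle\sigma(x),\zeta\rangle-\frac1{2|\Omega|}.$$

Then $C_0=\{0,v\}$, $F(0)=(0,-\frac12)$ and $F(v)=(-1,\frac12)$. Hence $\psi=0$ on $[-\frac12,\frac12[$ and $\psi=-1$ on $[\frac12,+\infty[$, so (b) fails. The origin is interior to $\operatorname{dom}\psi$, but the right-hand side of (4.1) never exceeds $-\frac12$, so (c) fails. Finally, $z=0$ is an isolated, nonoptimal point of $K(1)$, so (d) fails. □

## 5 Multiple integrals with a scalar unknown

For gradients of scalar functions, the function $w$ of Lemma 3.1 can be taken to be the difference of the two potentials. This gives a more precise result. Competitors of the form $u_0+h(u_1-u_0)$ are familiar from the theory of nonlinear Dirichlet forms [4, 5]. Here $h$ is selected by Lyapunov's theorem.

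Let $n=N$ and $u_*\in W^{1,p}(\Omega)$, and let $\alpha,\beta:\Omega\to[-\infty,+\infty]$ be measurable. Denote by $\mathcal U$ the set of $u\in u_*+W_0^{1,p}(\Omega)$ such that $\alpha\le u\le\beta$ and $\nabla u\in Z$ a.e., and such that $f_0(\cdot,\nabla u)$ and $g_0(\cdot,\nabla u)$ are integrable.

**Theorem 5.1.** *Let $J:L^p(\Omega)\to\mathbb R$ be convex and continuous. Then*

$$\psi_J(a)\doteq\inf\{f(\nabla u)+J(u):\ u\in\mathcal U,\ g(\nabla u)\in-W+a\}$$

*is convex, and every local minimum of this problem for the $W^{1,p}$ norm is global.*

*Proof.* Fix $u_0,u_1\in\mathcal U$, $\theta\in\,]0,1[$ and $\varepsilon>0$. Put $w\doteq u_1-u_0$, and define $\nu$ by (3.2) with $z_i=\nabla u_i$. By (2.1), $\nu$ vanishes on points.

On each interval $I_k=[k\varepsilon,(k+1)\varepsilon[$, $k\in\mathbb Z$, apply Theorem 2.2 to the pair formed by $\nu$ and Lebesgue measure. This gives $B_k\subseteq I_k$ with $\nu(B_k)=\theta\nu(I_k)$ and $|B_k|=\theta\varepsilon$. For $B\doteq\bigcup_kB_k$ we obtain

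$$\nu(B)=\theta\nu(\mathbb R),\qquad |h_B(s)-\theta s|\le\varepsilon\quad(s\in\mathbb R).$$

Set $u\doteq u_0+h_B(w)$. At each point $u$ lies between $u_0$ and $u_1$. By (2.2), $u\in\mathcal U$ and (3.1) holds with $z_\theta=\nabla u$. Moreover $|u-(1-\theta)u_0-\theta u_1|\le\varepsilon$.

Write $\Phi(u)\doteq f(\nabla u)+J(u)$. Given $\delta>0$, for small $\varepsilon$ we get

$$\Phi(u)\le(1-\theta)\Phi(u_0)+\theta\Phi(u_1)+\delta,\qquad g(\nabla u)=(1-\theta)g(\nabla u_0)+\theta g(\nabla u_1).$$

Thus $\psi_J$ is convex.

Now let $u_0,u_1$ be feasible for the same $a$, with $\Phi(u_1)<\Phi(u_0)$, and take $\delta<\theta(\Phi(u_0)-\Phi(u_1))$. Then $u$ is feasible and $\Phi(u)<\Phi(u_0)$. By (3.1) and Poincaré's inequality, $u\to u_0$ in $W^{1,p}$ as $\theta\to0$. □

The proof of Corollary 4.1 uses only the convexity of the value function, so it applies to this problem as well.

## 6 The first-order constraints for which the value function is convex

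Consider the following conditions on the operator (1.2).

**(S)** There is $\eta\in\mathbb R^N\setminus\{0\}$ with $\mathbb A(\eta)V=\{0\}$.

**(G)** There is an injective linear map $Y:\mathbb R^N\to\mathbb R^n$ with $V_0\cap\operatorname{im}Y=\{0\}$ and $\ker\mathbb A(\xi)=V_0\oplus\mathbb R\,Y\xi$ for all $\xi\in\Xi$.

Under (S), the constraint acts separately on the slices $\langle\eta,x\rangle=\text{const}$. Under (G), it describes a scalar gradient together with free components.

The necessity of these conditions does not depend on boundary conditions. We shall prove it for every closed subspace $E$ such that, for some open ball $\Omega_0\subseteq\Omega$,

$$\{v\in C_c^\infty(\Omega_0,\mathbb R^n):\mathcal Av=0\}\subseteq E\subseteq\{v\in L^p:\mathcal Av=0\text{ in }\Omega\}.\tag{6.1}$$

**Theorem 6.1.** *Let $\mathcal A$ be as in (1.2). The following are equivalent:*

(a) *for $E=E_{\mathcal A}$, the value function $\psi$ is convex for all data;*

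(b) *$E_{\mathcal A}$ is atomless;*

(c) *$\mathcal A$ satisfies* (S) *or* (G).

*If* (c) *fails, then every closed subspace $E$ satisfying (6.1) has an atom.*

The proof needs two lemmas, which describe two different obstructions. The first is local. It uses the classical principle that a function annihilated by bracket-generating vector fields is locally constant (compare [11]).

**Lemma 6.2.** *Suppose that $V=\mathbb R^n$ and that some closed atomless subspace $E$ satisfies (6.1). For each $z\in\mathbb R^n\setminus\{0\}$ there is $\eta\neq0$ such that*

(i) $\mathbb A(\eta)z=0$;

(ii) *$\mathbb A(\eta)y$ and $\mathbb A(\xi)z$ are linearly dependent whenever $\xi\in\Xi$ and $y\in\ker\mathbb A(\xi)$.*

*Proof.* For $b\in\mathbb R^l$ and $y\in\mathbb R^n$, define $X_b(y)\in\mathbb R^N$ by $\langle X_b(y),\xi\rangle=\langle b,\mathbb A(\xi)y\rangle$. For $b,c\in\mathbb R^l$, $\xi\in\Xi$ and $y\in\ker\mathbb A(\xi)$, put

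$$T(b,c,\xi,y)\doteq\langle X_b(z),\xi\rangle X_c(y)-\langle X_c(z),\xi\rangle X_b(y).$$

Conditions (i) and (ii) say that $\eta$ is orthogonal to all the vectors $X_b(z)$ and $T(b,c,\xi,y)$. Suppose that no such $\eta\ne0$ exists. Then, for some $s\ge0$, $\mathbb R^N$ has a basis of the form

$$X_{d_1}(z),\dots,X_{d_{N-s}}(z),\qquad T_k\doteq T(b_k,c_k,\xi_k,y_k)\quad(1\le k\le s).$$

Since $T_k\ne0$, after possibly exchanging $b_k$ and $c_k$ we have $\kappa_k\doteq\langle X_{b_k}(z),\xi_k\rangle\ne0$.

Translate so that $0\in\Omega_0$, and define

$$v_\varepsilon(x)\doteq z+\varepsilon\sum_{j=1}^s\frac{\langle\xi_j,x\rangle^j}{j!}\,y_j,\qquad X_b^\varepsilon(x)\doteq X_b(v_\varepsilon(x)).$$

The Lie brackets of these vector fields are

$$[X_b^\varepsilon,X_c^\varepsilon](x)=\varepsilon\sum_{j=1}^s\frac{\langle\xi_j,x\rangle^{j-1}}{(j-1)!}\,T(b,c,\xi_j,y_j)+O(\varepsilon^2),$$

where $O(\varepsilon^2)$ denotes $\varepsilon^2$ times a polynomial in $(x,\varepsilon)$. Modulo such terms, each further bracket with $X_b^\varepsilon$ acts as differentiation in the constant direction $X_b(z)$. After $k-1$ differentiations, only the term $j=k$ survives at $x=0$. Hence

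$$\big((\operatorname{ad}X_{b_k}^\varepsilon)^kX_{c_k}^\varepsilon\big)(0)=\varepsilon\kappa_k^{k-1}T_k+O(\varepsilon^2),\qquad X_{d_i}^\varepsilon(0)=X_{d_i}(z).$$

Fix a small $\varepsilon>0$. These $N$ fields are then linearly independent throughout a ball $U\Subset\Omega_0$ about $0$, on which also $v_\varepsilon\ne0$.

Next we extend $v_\varepsilon|_U$ to an element of $E$. Let $d$ be the degree of the matrix $\mathbb B$ in Lemma 2.3. For $j\ge0$,

$$\mathbb B(\partial)\Big[\frac{\langle\xi,x\rangle^{j+d}}{(j+d)!}\,y'\Big]=\frac{\langle\xi,x\rangle^j}{j!}\,\mathbb B(\xi)y'.$$

Since $z\in V$ and $y_j\in\operatorname{im}\mathbb B(\xi_j)$, it follows that $v_\varepsilon=\mathbb B(\partial)\pi$ for a polynomial map $\pi$. Take $\zeta\in C_c^\infty(\Omega_0)$ equal to $1$ on $U$. Then $v\doteq\mathbb B(\partial)(\zeta\pi)$ belongs to $E$ and equals $v_\varepsilon$ on $U$.

Let $\phi$ be bounded and measurable, with $\phi v\in E$. In $U$ we have $\operatorname{div}X_b^\varepsilon=\langle b,\mathcal Av\rangle=0$. Therefore, in the sense of distributions in $U$,

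$$0=\langle b,\mathcal A(\phi v)\rangle=\operatorname{div}(\phi X_b^\varepsilon)=\langle X_b^\varepsilon,\nabla\phi\rangle\qquad\text{for all }b.$$

All iterated brackets then annihilate $\phi$ as well. Thus $\nabla\phi=0$ in $U$, and $\phi$ is a.e. constant there.

Apply this to $\phi=\chi_{\{w\le t\}}$, $t\in\mathbb R$, where $w$ is associated with $v$ by Lemma 3.1. We find that $w$ is a.e. constant on $U\subseteq\{v\ne0\}$. This contradicts Lemma 3.1(a). □

The second obstruction is global. It reflects the known difference between solenoidal fields in the plane and in higher dimension [2, 18]. We use the standard idea of suspending an ergodic transformation, and give an explicit construction.

**Lemma 6.3.** *Let $N\ge3$. There is a nonzero bounded vector field $v$, compactly supported in $\Omega_0$ and divergence-free, such that every bounded measurable $\phi$ with $\operatorname{div}(\phi v)=0$ is a.e. constant on $\{v\ne0\}$.*

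*Proof.* Put $d=N-1\ge2$ and $Q=\,]0,1[^d$. Choose $\alpha\in Q$ with $1,\alpha_1,\dots,\alpha_d$ rationally independent. The translation $\tau(y)\doteq y+\alpha\pmod 1$ preserves Lebesgue measure on $Q$ and is ergodic. The hyperplanes $y_j=1-\alpha_j$ cut $Q$ into $2^d$ open boxes $Q_i$.

We realize $\tau$ by moving these boxes without overlap, in $d$ stages. At stage $j$, choose $j'\ne j$. The boxes fill the two slabs $y_j<1-\alpha_j$ and $y_j>1-\alpha_j$ of $Q$. Perform three moves:

1. slide the second slab by $e_{j'}$;
2. slide the first slab by $\alpha_je_j$ and the second by $(\alpha_j-1)e_j$;
3. slide the second slab by $-e_{j'}$.

The slabs are separated by their $j$-th coordinates in moves 1 and 3, and by their $j'$-th coordinates in move 2. We thus obtain continuous piecewise affine paths $\gamma_i:[0,1]\to\mathbb R^d$ with $\gamma_i(0)=0$ and $y+\gamma_i(1)=\tau(y)$ on $Q_i$. For each $t$, the boxes $Q_i+\gamma_i(t)$ are disjoint subsets of $[0,2]^d$.

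On $\mathcal M\doteq\,]-1,3[^d\times(\mathbb R/\mathbb Z)$ define $b\doteq(\gamma_i'(t),1)$ in the tube $\{(y+\gamma_i(t),t):y\in Q_i,\ 0<t<1\}$, and $b\doteq0$ outside the tubes. For bounded $\phi$ and Lipschitz $\varphi$,

$$\int_{\mathcal M}\phi\,\langle b,\nabla\varphi\rangle=\sum_i\int_{Q_i}\int_0^1\phi(y+\gamma_i(t),t)\,\frac{d}{dt}\varphi(y+\gamma_i(t),t)\,dt\,dy.\tag{6.2}$$

For $\phi=1$ this equals $\int_Q[\varphi(\tau(y),0)-\varphi(y,0)]\,dy=0$. So $\operatorname{div}b=0$.

If $\operatorname{div}(\phi b)=0$, then (6.2) vanishes for every Lipschitz $\varphi$. Test functions supported in a single tube show that $\phi(y+\gamma_i(t),t)=\phi_0(y)$ a.e., for some function $\phi_0$ on $Q$. General test functions then give

$$\int_Q\phi_0(y)\,[\varphi(\tau(y),0)-\varphi(y,0)]\,dy=0.$$

Thus $\phi_0$ is $\tau$-invariant, hence constant.

Finally, the map

$$(y,t)\mapsto\big(y_1,\dots,y_{d-1},(y_d+2)\cos2\pi t,(y_d+2)\sin2\pi t\big),$$

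followed by a dilation and a translation, is a diffeomorphism $\Theta$ of $\mathcal M$ onto an open subset of $\Omega_0$. Define $v\circ\Theta\doteq D\Theta\,b/|\det D\Theta|$, and $v\doteq0$ elsewhere. The identity

$$\int\phi\,\langle v,\nabla\varphi\rangle\,dx=\int_{\mathcal M}(\phi\circ\Theta)\,\langle b,\nabla(\varphi\circ\Theta)\rangle$$

transfers both properties from $b$ to $v$. □

We can now prove the classification.

*Proof of Theorem 6.1.* (a) ⇔ (b) is contained in Theorem 4.3.

(c) ⇒ (b): Let $0\ne v\in E_{\mathcal A}$, and recall that $\tilde v$ takes its values in $V$.

Under (S), for every smooth $h$,

$$\mathcal A\big(h(\langle\eta,x\rangle)\tilde v\big)=h'(\langle\eta,x\rangle)\,\mathbb A(\eta)\tilde v=0.$$

By approximation, $\chi_{\{\langle\eta,x\rangle>c\}}v\in E_{\mathcal A}$ for all $c$. For a suitable $c$ this differs from $0$ and from $v$.

Under (G), write $\tilde v=v^0+Yq$ with $v^0$ taking values in $V_0$. If $q=0$, then $\chi_Dv\in E_{\mathcal A}$ for every measurable $D$, so $v$ is not an atom. Let $q\ne0$. The equation $\mathcal A\tilde v=0$ gives $\hat q(\xi)\in\mathbb C\xi$ for $\xi\in\Xi$. Hence $q$ is curl-free, and $q=\nabla u$ for some $u\in W^{1,1}_{\rm loc}(\mathbb R^N)$. By (2.1),

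$$\chi_{\{u>c\}}\tilde v=\chi_{\{u>c\}}v^0+Y\nabla(u-c)^+.$$

This field is annihilated by $\mathcal A$, because $\mathbb A(\xi)Y\xi\equiv0$. Again by (2.1), the function $c\mapsto|\{u>c\}\cap\{q\neq0\}|$ is continuous, so it takes the value $\frac12|\{q\ne0\}|$. Thus $v$ is not an atom.

(b) ⇒ (c), and the last assertion: Since $E_{\mathcal A}$ satisfies (6.1), it is enough to take a closed atomless $E$ satisfying (6.1), suppose that (S) fails, and derive (G).

As (S) fails, $V\ne V_0$, and in particular $N\ge2$. Let $V_1$ be a complement of $V_0$ in $V$. For $\xi\in\Xi$ we have $\ker\mathbb A(\xi)=V_0\oplus\ker(\mathbb A(\xi)|_{V_1})$. So the restricted symbol has its maximal rank on $\Xi$, and its kernels there span $V_1$. The $V_1$-valued elements of $E$ form a closed atomless space satisfying (6.1) for the restricted operator. Moreover, (G) for the restriction implies (G) for $\mathcal A$. We may therefore assume that

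$$V=\mathbb R^n\ne\{0\},\qquad V_0=\{0\},\qquad \mathbb A(\eta)\ne0\ \text{ for all }\eta\neq0.\tag{6.3}$$

For $z\in\mathbb R^n$, let $M(z):\mathbb R^N\to\mathbb R^l$ be the map $\xi\mapsto\mathbb A(\xi)z$. Let $k\ge1$ be the largest rank of these maps.

*Case $k=1$.* By (6.3) and $N\ge2$, the maps $M(z)$ do not all vanish on one hyperplane. Lemma 2.4 gives $\mathbb A(\xi)z=\langle Lz,\xi\rangle e$ for some $e\ne0$ and some linear $L:\mathbb R^n\to\mathbb R^N$. By (6.3), $L$ is bijective. The constraint is thus $\operatorname{div}(Lv)=0$.

If $N\ge3$, take $v$ from Lemma 6.3. By mollification and (6.1), $L^{-1}v\in E$. It is an atom, which is impossible. So $N=2$, and (G) holds with $Y\xi=L^{-1}(-\xi_2,\xi_1)$.

*Case $k\ge2$.* Fix $z$ such that $R\doteq\operatorname{im}M(z)$ has dimension $k$, and take $\eta$ from Lemma 6.2. By (6.3) and Lemma 2.3, the polynomial matrix $\xi\mapsto\mathbb A(\eta)\mathbb B(\xi)$ is not identically zero. Hence

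$$\Xi'\doteq\{\xi\in\Xi:\ \mathbb A(\xi)z\ne0,\ \mathbb A(\eta)\mathbb B(\xi)\ne0\}$$

is open and dense. Lemma 6.2(ii) gives

$$\mathbb A(\eta)\big(\ker\mathbb A(\xi)\big)=\mathbb R\,\mathbb A(\xi)z\qquad(\xi\in\Xi').\tag{6.4}$$

Taking linear spans over $\xi\in\Xi'$, we obtain

$$\operatorname{im}\mathbb A(\eta)=R.\tag{6.5}$$

*Step 1: $\eta\in\Xi$.* Let $\Pi$ be the orthogonal projection of $\mathbb R^l$ onto $R$. For $z'$ in an open neighbourhood $O$ of $z$, the map $\Pi M(z')$ has rank $k$, while $M(z')$ has rank at most $k$. Their kernels therefore coincide, that is,

$$z'\in O,\quad \Pi\mathbb A(\xi)z'=0\quad\Longrightarrow\quad\mathbb A(\xi)z'=0.\tag{6.6}$$

By (6.5), $\Pi\mathbb A(\xi)$ maps onto $R$ for $\xi$ near $\eta$, so its kernel depends continuously on $\xi$. This kernel contains $z$ when $\xi=\eta$, so it meets $O$ for $\xi$ near $\eta$. By (6.6), $\mathbb A(\xi)$ vanishes on a nonempty relatively open subset of this kernel, and hence on all of it. Thus $\mathbb A(\xi)$ has rank $k$ for all $\xi$ near $\eta$. Since $\Xi$ is dense, $\rho=k$ and $\eta\in\Xi$.

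*Step 2: the kernels over $\Xi$ are lines.* Put $r\doteq n-\rho$, which equals $\dim\ker\mathbb A(\eta)$ by Step 1. By (6.4), $\ker\mathbb A(\xi)\cap\ker\mathbb A(\eta)$ has dimension $r-1$ for $\xi\in\Xi'$. So the restriction of $\mathbb A(\xi)$ to $\ker\mathbb A(\eta)$ has rank at most one for $\xi\in\Xi'$, and by density for all $\xi$.

These restrictions form a vector space. Their ranges do not lie in one line, because $z\in\ker\mathbb A(\eta)$ and $\dim R\ge2$. By Lemma 2.4 they all vanish on one hyperplane of $\ker\mathbb A(\eta)$. That hyperplane lies in $V_0=\{0\}$. Hence $r=1$ and $\ker\mathbb A(\eta)=\mathbb Rz$.

*Step 3: the kernel depends linearly on $\xi$.* By (6.5) there is a linear $L:\mathbb R^N\to\mathbb R^n$ with $\mathbb A(\eta)L\xi=\mathbb A(\xi)z$ for all $\xi$. By (6.4) and Step 2, for $\xi\in\Xi'$ the line $\ker\mathbb A(\xi)$ is spanned by $L\xi-\mu(\xi)z$, for some scalar $\mu(\xi)$. Thus

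$$\mathbb A(\xi)L\xi=\mu(\xi)\,\mathbb A(\xi)z\qquad(\xi\in\Xi').$$

Since $k\ge2$, there are $b_1,b_2\in\mathbb R^l$ for which the linear forms $\ell_i(\xi)\doteq\langle b_i,\mathbb A(\xi)z\rangle$ are independent. The quadratic forms $q_i(\xi)\doteq\langle b_i,\mathbb A(\xi)L\xi\rangle$ satisfy $q_1\ell_2=q_2\ell_1$ on $\Xi'$, hence identically. So $q_1=\ell\,\ell_1$ for a linear form $\ell$, and $\mu=\ell$ on the dense set $\Xi'\cap\{\ell_1\neq0\}$. On this set $\ker\mathbb A(\xi)$ is spanned by

$$Y\xi\doteq L\xi-\ell(\xi)z.$$

Consequently $\mathbb A(\xi)Y\xi\equiv0$, and the linear map $Y$ is onto by Lemma 2.3.

Polarization gives $\mathbb A(\xi_0)Y\xi+\mathbb A(\xi)Y\xi_0=0$ for all $\xi,\xi_0$. If $Y\xi_0=0$, it follows that $\mathbb A(\xi_0)=0$, so $\xi_0=0$ by (6.3). Hence $Y$ is injective. As $r=1$, we conclude that $\ker\mathbb A(\xi)=\mathbb R\,Y\xi$ for every $\xi\in\Xi$. This is (G). □

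The following examples apply the test to some standard constraints.

**Example 6.4.** Let $N\ge2$ and $E=\{\nabla u:u\in W_0^{1,p}(\Omega,\mathbb R^d)\}$. This space is closed and satisfies (6.1) for the row-wise curl. Here $\ker\mathbb A(\xi)=\mathbb R^d\otimes\xi$ for $\xi\ne0$, $V=\mathbb R^{d\times N}$ and $V_0=\{0\}$. So (S) fails, and (G) holds only for $d=1$. By Theorems 4.3, 5.1 and 6.1, the value function is convex for all data if and only if $d=1$.

**Example 6.5.** Let $\mathcal A$ be the exterior derivative on $k$-forms, $1\le k\le N$, and let $E=E_{\mathcal A}$. For $k=N$ we have $\mathcal A=0$, and (S) holds. For $k<N$, condition (S) fails, $V_0=\{0\}$, and $\dim\ker\mathbb A(\xi)=\binom{N-1}{k-1}$ for $\xi\ne0$. Convexity for all data therefore holds exactly for $k=1$ and $k=N$.

In particular it fails for divergence-free fields when $N\ge3$, although every vector then belongs to $\ker\mathbb A(\xi)$ for some $\xi\ne0$. So the wave cone, which governs the convexity of relaxed integrands [8], does not decide the present question.

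**Example 6.6.** Let the independent variables be $(t,x)\in\mathbb R\times\mathbb R^d$, and let $E=E_{\mathcal A}$. For the continuity equation $\partial_t\varrho+\operatorname{div}_xj=0$, the value function is convex for all data if and only if $d=1$. The incompressibility constraint $\operatorname{div}_xv(t,x)=0$ satisfies (S), so there it is convex for all data and every $d$.

**Remark 6.7.** The negative part of Theorem 6.1 concerns exact convexity for all data. Particular integrands, or relaxed problems, may still have a convex value function. The criterion of Theorem 4.3 applies to linear differential constraints of any order, but the algebraic classification is proved only for the operators (1.2). None of our results asserts that the infimum in (1.1) is attained.

## References

[1] A. ARROYO-RABASA, A. AUSSEDAT, Quantified rigidity of $\mathcal A$-free Young measure concentrations, arXiv:2606.16762.

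[2] P. BONICATTO, N. A. GUSEV, On the structure of divergence-free measures on $\mathbb R^2$, arXiv:1912.10936.

[3] A. BRESSAN, A multidimensional Lyapunov type theorem, *Studia Math.*, **106** (1993), 121–128.

[4] G. BRIGATI, I. HARTARSKY, The normal contraction property for non-bilinear Dirichlet forms, arXiv:2205.02928.

[5] F. CIPRIANI, G. GRILLO, Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces, *J. Reine Angew. Math.*, **562** (2003), 201–235.

[6] I. EKELAND, R. TEMAM, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[7] F. FLORES-BAZÁN, A. JOURANI, G. MASTROENI, On the convexity of the value function for a class of nonconvex variational problems: existence and optimality conditions, *SIAM J. Control Optim.*, **52** (2014), 3673–3693. Statements are numbered here as in the preprint version.

[8] I. FONSECA, S. MÜLLER, $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures, *SIAM J. Math. Anal.*, **30** (1999), 1355–1390.

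[9] D. GILBARG, N. S. TRUDINGER, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[10] E. GINER, Local minimizers of integral functionals are global minimizers, *Proc. Amer. Math. Soc.*, **123** (1995), 755–757.

[11] L. HÖRMANDER, Hypoelliptic second order differential equations, *Acta Math.*, **119** (1967), 147–171.

[12] D. KALOGERIAS, S. POUGKAKIOTIS, Strong duality in risk-constrained nonconvex functional programming, arXiv:2206.11948.

[13] J. F. C. KINGMAN, A. P. ROBERTSON, On a theorem of Lyapunov, *J. London Math. Soc.*, **43** (1968), 347–351.

[14] C. OLECH, The Lyapunov theorem: its extensions and applications, in *Methods of Nonconvex Analysis* (A. Cellina, ed.), Springer, 1990.

[15] B. RAIŢĂ, Potentials for $\mathcal A$-quasiconvexity, *Calc. Var. Partial Differential Equations*, **58** (2019), article 105.

[16] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, 1970.

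[17] N. SAGARA, Optimality conditions for nonconvex variational problems with integral constraints in Banach spaces, arXiv:1902.09533.

[18] S. K. SMIRNOV, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, *St. Petersburg Math. J.*, **5** (1994), 841–867.
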